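\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\LI}[1]{{}_{a}I_{t}^{#1}}
\newcommand{\RI}[1]{{}_{t}I_{b}^{#1}}
\newcommand{\LC}[1]{{}^{C}_{a}D_{t}^{#1}}
\newcommand{\RD}[1]{{}_{t}D_{b}^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title[The variable order Euler--Lagrange equation]{A short proof of the fractional Euler--Lagrange equation of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{26A33, 49K05}

\begin{abstract}
We give a short proof of the variable order Euler--Lagrange equation of Odzijewicz, Malinowska and Torres, under their bounds on the orders and their regularity assumptions. For extremizers among all $C^1$ functions with given endpoints, the proof uses Fubini's theorem and one explicit variation. This covers their admissible class whenever the orders are continuous. For measurable orders, we determine exactly when the theorem holds in that class, and show by an example that it can fail.
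\end{abstract}

\maketitle

\section{Introduction}

Integrals and derivatives whose order varies from point to point go back to Samko and Ross \cite{SR}, and serve in mechanics to model a memory that changes with time \cite{Coimbra,LH}. Fractional variational problems, first considered by Riewe \cite{Riewe}, were extended to variable order in \cite{AP} and by Odzijewicz, Malinowska and Torres \cite{OMT}. See \cite{ATT,OT} for later developments.

The main result of \cite{OMT}, Theorem~3.5 there, is an Euler--Lagrange equation for Lagrangians that contain a classical derivative, a Caputo derivative of order $\alpha(t,\tau)$, and a Riemann--Liouville integral of order $\beta(t,\tau)$. Its proof estimates the kernels on two regions, using an inequality of Iv\'ady \cite{Ivady} for the Gamma function. It then derives two formulas of fractional integration by parts and ends with the fundamental lemma of the calculus of variations.

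The closest later work known to us is by Bourdin, Odzijewicz and Torres \cite[\S\S3--4]{BOT}. They use the adjoint of an operator bounded from $L^p$ to $L^q$, a classical integration by parts, and the du Bois-Reymond lemma for integrable functions. To reach variable orders they prove an $L^q$ estimate of the kernel, for which they note that boundedness of $1/\Gamma$ suffices. Their theorem is set in Sobolev spaces, assumes growth conditions on the Lagrangian, and corresponds to $\beta=1-\alpha$.

Our proof needs neither an $L^p$ theory nor integration by parts for fractional derivatives. We allow the order to equal one, so that a variation, its Caputo derivative and its fractional integral are all obtained from its ordinary derivative $h$ by left integrals. A pointwise bound and Fubini's theorem then turn the first variation into $\int_a^b Ph\,dt$ for an explicit function $P$, with no boundary terms. Taking for $h$ the function $P$ minus its mean shows that $P$ is constant, and $P'=0$ is the Euler--Lagrange equation.

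The gain is one of economy, and the underlying ideas are classical. The choice of $h$ comes from the textbook proof of the lemma of du Bois-Reymond \cite{dBR}; see \cite[Ch.~1]{GF}. Fractional analogues of that choice, for constant order, appear in \cite{LT} and \cite{Ferreira}. An integrated equation of the type $P=\mathrm{const}$ occurs in \cite[Eq.~(33)]{BOT}.

One point in the statement of the theorem needs care. In \cite{OMT} a $C^1$ function is admissible only if its Caputo derivative and fractional integral are continuous, while no continuity is required of the orders. The proof there thus presupposes that the fundamental lemma holds for the admissible variations alone. For continuous orders this is harmless, because every $C^1$ function with the right endpoints is admissible. For measurable orders we show that this presupposition is necessary and sufficient for the theorem, and that it can fail. We therefore prove \cite[Theorem~3.5]{OMT} for every pair of measurable orders for which it is true.

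Definitions are collected in \S\ref{sec:prelim}. The short proof (Lemma~\ref{lem:dual} and Theorem~\ref{thm:EL}) and the treatment of the admissible class (Theorems~\ref{thm:cont} and \ref{thm:iff}) make up \S\ref{sec:main}. In \S\ref{sec:ex} two examples show the role of the hypotheses.

\section{Preliminaries}
\label{sec:prelim}

Fix real numbers $a<b$ and an integer $n\geq2$, and write $\ip{f}{g}=\int_a^b f(t)g(t)\,dt$. All orders are functions on $[a,b]^2$ that are measurable, jointly and in each variable separately, so that the integrals below make sense. Any Borel function has this property.

\begin{defn}[Riemann--Liouville integrals of variable order]
For an order $\gamma$ with values in $(0,1]$, put
\[
k_\gamma(t,\tau)=\frac{(t-\tau)^{\gamma(t,\tau)-1}}{\Gamma(\gamma(t,\tau))},
\qquad a\leq\tau<t\leq b.
\]
The left and right integrals of order $\gamma$ are
\[
\LI{\gamma}f(t)=\int_a^t k_\gamma(t,\tau)f(\tau)\,d\tau,
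\qquad
\RI{\gamma}f(t)=\int_t^b k_\gamma(\tau,t)f(\tau)\,d\tau.
\]
\end{defn}

In particular, $\LI{1}f(t)=\int_a^t f$ and $\RI{1}f(t)=\int_t^b f$.

\begin{defn}[Derivatives of variable order]
For an order $\alpha$ with values in $(0,1)$, the left Caputo and right Riemann--Liouville derivatives are
\[
\LC{\alpha}f=\LI{1-\alpha}f',
\qquad
\RD{\alpha}g=-\frac{d}{dt}\,\RI{1-\alpha}g,
\]
where $f$ and $\RI{1-\alpha}g$ are absolutely continuous.
\end{defn}

\section{Main results}
\label{sec:main}

The only tool we need is established in \S\ref{sub:dual}, and the Euler--Lagrange equation follows in \S\ref{sub:EL}. In \S\ref{sub:adm} we restrict the comparison to admissible functions.

\subsection{Boundedness and duality}
\label{sub:dual}

For continuous functions and $\frac1n<\gamma<1$, the identity below is \cite[Theorem~3.2]{OMT}. We prove it directly.

\begin{lem}
\label{lem:dual}
Let $\frac1n\leq\gamma\leq1$, and let $f,g$ be bounded and measurable on $[a,b]$. Then $\LI{\gamma}f$ and $\RI{\gamma}g$ are bounded and measurable, and
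\begin{equation}
\label{eq:dual}
\ip{g}{\LI{\gamma}f}=\ip{\RI{\gamma}g}{f}.
\end{equation}
\end{lem}

\begin{proof}
For $\frac1n\leq x\leq1$ and $u>0$, the number $u^{x-1}$ lies between $1$ and $u^{1/n-1}$, and $\Gamma(x)\geq\int_0^1e^{-s}\,ds>\frac12$. Hence
\begin{equation}
\label{eq:bound}
0<k_\gamma(t,\tau)\leq\kappa(t-\tau),
\qquad \kappa(u)=2\bigl(1+u^{1/n-1}\bigr).
\end{equation}
Since $\kappa$ is integrable on $(0,b-a)$, both integrals are bounded and $g(t)k_\gamma(t,\tau)f(\tau)$ is integrable on the triangle $\tau<t$. Fubini's theorem gives measurability and \eqref{eq:dual}.
\end{proof}

\subsection{The fundamental variational problem}
\label{sub:EL}

Let $0<\alpha<1-\frac1n$, $\frac1n<\beta<1$ and $F\in C^1([a,b]\times\mathbb{R}^4;\mathbb{R})$. The problem is to minimize or maximize
\begin{equation}
\label{eq:J}
\J[y]=\int_a^b F\bigl(t,y(t),y'(t),\LC{\alpha}y(t),\LI{\beta}y(t)\bigr)\,dt
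\end{equation}
under the conditions
\begin{equation}
\label{eq:bc}
y(a)=y_a,\qquad y(b)=y_b.
\end{equation}
By Lemma~\ref{lem:dual}, $\J$ is defined on all of $C^1[a,b]$. Extremizers may be global, or local in the $C^1$ norm.

\begin{defn}[cf.\ \cite{OMT}]
A function $y\in C^1[a,b]$ satisfying \eqref{eq:bc} is \emph{admissible} if $\LC{\alpha}y$ and $\LI{\beta}y$ are continuous on $[a,b]$.
\end{defn}

For admissible $y$, let $p_i(t)$ be the partial derivative $\partial_iF$ evaluated at the arguments shown in \eqref{eq:J}. Each $p_i$ is continuous. The regularity assumptions of \cite{OMT} amount to
\begin{equation}
\label{eq:H}
p_3\in C^1[a,b],\qquad
\RI{1-\alpha}p_4\in C^1[a,b],\qquad
\RI{\beta}p_5\in C[a,b].
\tag{H}
\end{equation}

\begin{thm}
\label{thm:EL}
Let $y$ be admissible and extremize $\J$ among the $C^1$ functions satisfying \eqref{eq:bc}. If $\RI{1-\alpha}p_4$ is continuous, then
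\begin{equation}
\label{eq:P}
P=p_3+\RI{1-\alpha}p_4+\RI{1}\bigl(p_2+\RI{\beta}p_5\bigr)
\end{equation}
is constant on $[a,b]$. In particular, if \eqref{eq:H} holds, then
\begin{equation}
\label{eq:EL}
p_2(t)-\frac{d}{dt}p_3(t)+\RI{\beta}p_5(t)+\RD{\alpha}p_4(t)=0
\qquad\text{for all }t\in[a,b].
\end{equation}
\end{thm}

\begin{proof}
Let $h\in C[a,b]$ and $\eta=\LI{1}h$. By Lemma~\ref{lem:dual}, the arguments of $F$ along $y+\varepsilon\eta$, $|\varepsilon|\leq1$, stay in a compact set, on which the derivatives of $F$ are bounded. We may therefore differentiate under the integral sign, and \eqref{eq:dual} gives
\begin{equation}
\label{eq:var}
\begin{split}
\frac{d}{d\varepsilon}\J[y+\varepsilon\eta]\Big|_{\varepsilon=0}
&=\ip{p_2}{\LI{1}h}+\ip{p_3}{h}+\ip{p_4}{\LI{1-\alpha}h}+\ip{p_5}{\LI{\beta}\,\LI{1}h}\\
&=\ip{P}{h}.
\end{split}
\end{equation}
The function $P$ is continuous, so we may take $h=P-c$, where $c$ is the mean of $P$ on $[a,b]$. Then $\eta(a)=\eta(b)=0$, and since $y$ is an extremizer,
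\[
0=\ip{P}{P-c}=\int_a^b(P-c)^2\,dt.
\]
Thus $P\equiv c$. Under \eqref{eq:H} each of the three terms of \eqref{eq:P} is $C^1$, and $-P'$ is the left-hand side of \eqref{eq:EL}.
\end{proof}

\begin{rem}
Suppose that every $C^1$ function has a continuous Caputo derivative and fractional integral. Then even the bound \eqref{eq:bound} can be dispensed with. Indeed, the functions $t$ and $1$ show that $\LI{1-\alpha}1$ and $\LI{\beta}1$ are continuous, so the two positive kernels are integrable on the triangle by Tonelli's theorem. This gives \eqref{eq:dual}, and under \eqref{eq:H} all functions in the proof above are continuous. In this situation \eqref{eq:EL} follows for orders with any values in $(0,1)$, without reference to $n$.
\end{rem}

\subsection{Admissible variations}
\label{sub:adm}

We now compare $y$ with admissible functions only. For continuous orders, which is the setting of later papers such as \cite{TAT}, this makes no difference.

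\begin{thm}
\label{thm:cont}
If $\alpha$ and $\beta$ are continuous in their first variable, then every $C^1$ function satisfying \eqref{eq:bc} is admissible. If $\alpha$ is also continuous in its second variable, then $P$ is constant along every extremizer, whether or not \eqref{eq:H} holds.
\end{thm}

\begin{proof}
Let $\gamma$ be $1-\alpha$ or $\beta$, and let $f$ be continuous. Restrict the integral defining $\LI{\gamma}f(t)$ to $\tau<t-\delta$, where $\delta>0$. The result is continuous in $t$ by bounded convergence. By \eqref{eq:bound}, it differs from $\LI{\gamma}f$ by at most $\sup|f|\int_0^\delta\kappa$. Letting $\delta\to0$ shows that $\LI{\gamma}f$ is continuous, which proves the first claim. With the variables exchanged, the same argument shows that $\RI{1-\alpha}p_4$ is continuous, so Theorem~\ref{thm:EL} gives the second.
\end{proof}

For measurable orders, let $V$ be the vector space of functions admissible for $y_a=y_b=0$. The last step of the proof in \cite{OMT} uses the following property of $V$:
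\begin{equation}
\label{eq:FL}
e\in C[a,b]\ \text{ and }\ \ip{e}{\eta}=0\ \text{ for all }\eta\in V
\quad\Longrightarrow\quad e=0.
\end{equation}
No proof can avoid this condition, and once it is granted the theorem follows from \eqref{eq:var} in one line.

\begin{thm}
\label{thm:iff}
For measurable orders $0<\alpha<1-\frac1n$ and $\frac1n<\beta<1$, the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{eq:FL} holds;
\item[(ii)] for all $F\in C^1$ and all $y_a,y_b$, every extremizer of $\J$ in the admissible class that satisfies \eqref{eq:H} also satisfies \eqref{eq:EL}.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i), and let $y$ be as in (ii). Formula \eqref{eq:var} used only the admissibility of $y$. For $\eta\in V$ the functions $y+\varepsilon\eta$ are admissible, so $0=\ip{P}{\eta'}=-\ip{P'}{\eta}$. Hence $P'=0$, which is \eqref{eq:EL}.

Assume (ii), and let $e\in C[a,b]$ be orthogonal to $V$. Take $y_a=y_b=0$ and
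\[
F(t,x_2,x_3,x_4,x_5)=x_2^2+x_3\int_t^b e(s)\,ds.
\]
For $\eta\in V$, identity \eqref{eq:dual} gives $\J[\eta]=\ip{\eta}{\eta}+\ip{e}{\eta}=\ip{\eta}{\eta}$. So $y=0$ is the minimizer in the admissible class. It satisfies \eqref{eq:H}, and \eqref{eq:EL} reads $e=0$.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

In the first example Theorem~\ref{thm:EL} finds the minimizer although \eqref{eq:H} fails.

\begin{ex}
Let the orders be continuous, with $\alpha(t,\tau)=\alpha(\tau)$, and minimize
\[
\J[y]=\int_a^b\Bigl(\tfrac12y'(t)^2-\LC{\alpha}y(t)\Bigr)dt,
\qquad y(a)=y(b)=0.
\]
Here $P=y'-q$, where
\[
q(t)=\RI{1-\alpha}1(t)=\frac{(b-t)^{1-\alpha(t)}}{\Gamma(2-\alpha(t))}.
\]
Let $r$ be $q$ minus its mean. The constancy of $P$ and the boundary conditions leave only the candidate $y=\LI{1}r$. It is the minimizer, because \eqref{eq:dual} gives $2\J[z]=\ip{z'-r}{z'-r}-\ip{r}{r}$ for every admissible $z$. However, $q(b)=0$ and $q(t)/(b-t)\to\infty$ as $t\to b$, so $p_3=r$ is not in $C^1[a,b]$.
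\end{ex}

The second example shows that one jump in the order can destroy \eqref{eq:FL}, and with it the Euler--Lagrange equation in the admissible class.

\begin{ex}
Take $[a,b]=[0,3]$, $n=4$ and $\alpha\equiv\frac12$. Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)$, with $0\leq\varphi\leq\frac14$, and put
\[
\beta(t,\tau)=
\begin{cases}
\frac12 & \text{if } t\leq2,\\
\frac12+\varphi(\tau) & \text{if } t>2.
\end{cases}
\]
Define $w=0$ on $[1,3]$ and
\[
w(\tau)=\frac{(2-\tau)^{\varphi(\tau)-1/2}}{\Gamma(\frac12+\varphi(\tau))}
-\frac{(2-\tau)^{-1/2}}{\Gamma(\frac12)},
\qquad 0\leq\tau<1.
\]
Then $w$ is smooth. It is positive wherever $\varphi$ is, since there $2-\tau>1$, and $\Gamma$ decreases on $(0,1]$.

Let $y\in C^1[0,3]$. By Theorem~\ref{thm:cont}, its Caputo derivative and its left integrals of orders $\frac12$ and $\frac12+\varphi(\tau)$ are continuous. So $\LI{\beta}y$ is continuous except for a jump of size $\ip{w}{y}$ at $t=2$, and admissibility imposes the constraint $\ip{w}{y}=0$. Consequently $y=0$ is the unique minimizer, in the admissible class, of
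\[
\J[y]=\int_0^3\bigl(y(t)^2+w(t)y(t)\bigr)\,dt,
\qquad y(0)=y(3)=0.
\]
Condition \eqref{eq:H} holds because $p_3=p_4=p_5=0$, but the left-hand side of \eqref{eq:EL} is $w\not\equiv0$.
\end{ex}

\end{document}
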